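\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,cite}

\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of Constrained Output Consensus on Periodic References Under a Common Projection Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Han, Hou, and Ong on periodic output consensus of constrained heterogeneous linear agents over a uniformly strongly connected switching network with bounded delays.
One scalar averaging inequality shows both that the references reach consensus and that their jumps are summable.
Two cost comparisons then show that the model predictive controller tracks such references, if it is initially feasible and its horizon is at least the state dimension.
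No earlier convergence theorem on consensus or predictive control is invoked.
The proof requires the projection weights of the agents to agree up to scale, as they do in the original simulation.
The original statement omits this condition and is false without it:
for every family of weights that are not all proportional, a counterexample with constant references is constructed.
\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{utput} consensus of heterogeneous multi-agent systems (MASs) is commonly split into two tasks: the agents agree on a reference, and each of them tracks its own copy of it \cite{wieland}.
Han, Hou, and Ong \cite{han} carry out this plan for periodic references under state and input constraints, switching topologies, and delays.
Their algorithm combines projected averaging with model predictive control (MPC), and their main result \cite[Theorem~5]{han} asserts that it achieves output consensus without violating the constraints.

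This note aims at a short and self-contained proof of that result. There are two difficulties.
First, the agents project onto different sets, so the references obey a nonlinear, time-varying recursion with delays.
In \cite{han}, this recursion is reduced to the constrained consensus theorem of Lin and Ren \cite{lin}, which is then cited.
Second, the references may keep jumping forever.
The tracking result \cite[Theorem~1]{han}, proved by contradiction with infinitesimal perturbations, concerns exactly periodic references, so a further argument is needed to connect the two tasks.

Each task has been studied separately.
Projected consensus is analyzed in \cite{nedic,lin}.
The simplest treatment known to us is that of Proskurnikov, Calafiore, and Cao \cite{rai}, who observe that the distances to a common feasible point satisfy an averaging inequality and therefore share a limit.
They go on to show that the projection errors vanish, and finish with a lemma on perturbed averaging, whose delayed version is taken from \cite{lin}.
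MPC with an artificial reference is developed in \cite{limon08,limon16}.
A direct convergence proof is given by K\"ohler, M\"uller, and Allg\"ower \cite[Theorem~8]{kohler}.
It covers nonlinear systems and gives an exponential rate, but it needs a case distinction, compact constraints, and an exactly periodic target.
The last two conditions are not available in \cite{han}.

The proof below exploits the fact that the references admissible for all agents form a neighborhood of the origin.
The contributions are as follows.
First, the consensus argument can stop at the averaging inequality.
In a rotating frame, each coordinate of a reference is an affine function of its squared distances to finitely many admissible points, so neither projection errors nor perturbed averaging have to be studied.
Second, the same inequality shows at no extra cost that the reference jumps are summable.
The square root of the optimal MPC cost then converges, and one more cost comparison shows that its limit is zero.
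Third, the statement is corrected.
In \cite{han}, each agent may choose its own projection weight, and in that generality the theorem is false.
We prove its conclusions when these weights agree up to scale, and show that this condition is necessary already for constant references.
The MPC weights may still differ between agents.

Several ingredients are borrowed.
The averaging inequality for distances comes from \cite{rai}, and propagating a gap through the network is the classical argument for agreement algorithms \cite{blondel}.
Subtracting squared distances is familiar from proofs of Opial's lemma, and Theorem~\ref{thm:consensus} is a network analogue of Raik's theorem that a sequence which is Fej\'er monotone with respect to a ball has finite length \cite[Proposition~5.10]{bc}.
The two MPC candidates are those used in \cite{limon08,kohler,han}.
Everything needed from these sources is proved here.

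\textit{Notation:}
$\mathbb{N}_a^b=\{a,\dots,b\}$, and $(x,u)$ denotes stacked column vectors.
$T\succ0$ means that $T$ is symmetric and positive definite; then $\|x\|_T=\sqrt{x'Tx}$, and $\mathcal{P}^T_{\Omega}$ is the nearest-point map onto a closed convex set $\Omega$ in this norm.
As in \cite{han}, a polytope is a finite intersection of closed half-spaces and may be unbounded.
A sequence $f$ has \emph{finite length} if $\sum_t\|f(t+1)-f(t)\|<\infty$.
Such sequences converge and form a vector space.

\section{Preliminaries and Problem Formulation}
The setting is that of \cite{han}. Agent $i\in\mathcal{V}=\mathbb{N}_1^M$ obeys
\begin{align}\label{eqn:system}
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\quad y_i(t)=C_ix_i(t),
\end{align}
with $x_i(t)\in\mathbb{R}^{n_i}$, and must respect
\begin{align}\label{eqn:constraint}
\big(x_i(t),u_i(t)\big)\in\mathbb{Z}_i .
\end{align}
It stores a reference $w_i(t)\in\mathbb{R}^p$, whose nominal dynamics is $w\mapsto Sw$, and its desired output is $Q_ew_i(t)$.

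At time $t$, the network has an edge set $\mathcal{E}(t)$ containing all self-loops.
If $(i,j)\in\mathcal{E}(t)$, agent $i$ receives the data sent by agent $j$ at time $t-\tau_i^j(t)$.
The weights satisfy $a_{ij}(t)\ge\bar a$ on $\mathcal{E}(t)$ for a constant $\bar a\in(0,1]$, $a_{ij}(t)=0$ elsewhere, and $\sum_ja_{ij}(t)=1$.

\begin{assum}\label{asm:graph}
There is an integer $H$ such that the graph with edge set $\mathcal{E}(t)\cup\dots\cup\mathcal{E}(t+H)$ is strongly connected for every $t\ge1$.
\end{assum}
\begin{assum}\label{asm:delay}
$\tau_i^i(t)=0$ and $\tau_i^j(t)\in\mathbb{N}_0^{\tau_{\max}}$.
\end{assum}
\begin{assum}\label{asm:AB}
Every $(A_i,B_i)$ is controllable.
\end{assum}
\begin{assum}\label{asm:Z}
Every $\mathbb{Z}_i$ is a polytope with $\bm0\in\mathrm{int}\,\mathbb{Z}_i$.
\end{assum}
\begin{assum}\label{asm:S}
$S^\rho=I$ for some integer $\rho\ge1$.
\end{assum}
\begin{assum}\label{asm:rank}
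The rows of $\left[\begin{smallmatrix}A_i-\lambda I&B_i\\C_i&\bm0\end{smallmatrix}\right]$ are linearly independent for every $i$ and every eigenvalue $\lambda$ of $S$.
\end{assum}

Assumption~\ref{asm:rank} serves only to define the controller: it ensures \cite[Chapter~1]{knobloch} that the regulator equations
\begin{align}\label{eqn:regulator}
A_i\Pi_i+B_i\Gamma_i=\Pi_iS,\qquad C_i\Pi_i=Q_e
\end{align}
have a solution.
Fix one, fix $K_i$ such that $A_i^{\mathrm c}=A_i+B_iK_i$ is Schur, and put $L_i=\Gamma_i-K_i\Pi_i$.

The objective is to show that the algorithm of \cite{han} maintains \eqref{eqn:constraint} and drives all outputs to one $\rho$-periodic signal.

\begin{rem}
Assumption~\ref{asm:graph} is the uniform strong connectivity assumed in \cite{han}, with the usual meaning that the window length does not depend on $t$.
Without this uniformity, even linear averaging can fail to reach consensus \cite{blondel,moreau}.
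\end{rem}

\section{MPC for Periodic Reference Tracking}
This section concerns a single agent, and the index $i$ is omitted.

\subsection{Admissible References}
Let $r$ be a reference with $r^+=Sr$, apply $u=Kx+Lr+v$, and write $\xi=x-\Pi r$.
With $G=[\Pi'~~\Gamma']'$, \eqref{eqn:regulator} gives
\begin{align}\label{eqn:error}
\xi^+=A^{\mathrm c}\xi+Bv,\qquad (x,u)=Gr+(\xi,K\xi+v).
\end{align}
Fix $\epsilon\in(0,1)$.
The maximal admissible set $\mathcal{O}_\infty$ \cite{gilbert} consists of the pairs $(x,r)$ from which $v\equiv\bm0$ keeps $(x,u)$ in $(1-\epsilon)\mathbb{Z}$, that is, for all $k\ge0$,
\begin{align}\label{eqn:O}
GS^kr+\begin{bmatrix}I\\K\end{bmatrix}(A^{\mathrm c})^k(x-\Pi r)\in(1-\epsilon)\mathbb{Z}.
\end{align}
It is closed, convex, and invariant under $v=\bm0$.
The admissible references form the set $\mathcal{R}_\infty=\{r:(x,r)\in\mathcal{O}_\infty\text{ for some }x\}$.
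The next lemma is a version of \cite[Lemma~4]{han} and uses the same limit.

\begin{lem}\label{lem:R}
The following are equivalent:
(a)~$r\in\mathcal{R}_\infty$;
(b)~$GS^kr\in(1-\epsilon)\mathbb{Z}$ for all $k\ge0$;
(c)~$(\Pi r,r)\in\mathcal{O}_\infty$.
Moreover, $\mathcal{R}_\infty$ is a polytope, $\bm0\in\mathrm{int}\,\mathcal{R}_\infty$, and $S\mathcal{R}_\infty=\mathcal{R}_\infty$.
\end{lem}
\begin{proof}
For (a)$\Rightarrow$(b), replace $k$ by $k+s\rho$ in \eqref{eqn:O} and let $s\to\infty$.
The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) hold by definition.
Finally, (b) consists of $\rho$ polytopic conditions, each valid near $\bm0$, which $S$ permutes cyclically.
\end{proof}

\subsection{MPC Controller}
Let $Q,R,P,T\succ0$ satisfy
\begin{align}\label{eqn:weights}
(A^{\mathrm c})'PA^{\mathrm c}+Q=P,\qquad S'TS=T.
\end{align}
The choice $T=\sum_{k=1}^\rho(S^k)'T^0S^k$ with $T^0\succ0$, made in \cite{han}, has the second property.
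For an initial error $\xi_0$ and inputs $V=(v_0,\dots,v_{N-1})$, set $\xi_{k+1}=A^{\mathrm c}\xi_k+Bv_k$ and
\begin{align*}
\ell(\xi_0,V)=\sum\nolimits_{k=0}^{N-1}\big(\|\xi_k\|_Q^2+\|v_k\|_R^2\big)+\|\xi_N\|_P^2 .
\end{align*}
At time $t$, the problem $\mathbb{QP}$ selects an artificial reference $r$ and inputs $V$ by solving
\begin{subequations}\label{eqn:QP}
\begin{align}
\min_{r,V}~~&\|r-w(t)\|_T^2+\ell(\xi_0,V),\quad\xi_0=x(t)-\Pi r,\label{eqn:cost}\\
\text{s.t.}~~&GS^kr+(\xi_k,K\xi_k+v_k)\in\mathbb{Z},~~k\in\mathbb{N}_0^{N-1},\label{eqn:stage}\\
&(\Pi S^Nr+\xi_N,\,S^Nr)\in\mathcal{O}_\infty.\label{eqn:terminal}
\end{align}
\end{subequations}
The cost is a strictly convex quadratic and the feasible set is closed and convex.
Hence a feasible $\mathbb{QP}$ has a unique minimizer $\big(r^*(t),V^*(t)\big)$, and the control input is
\begin{align}\label{eqn:controller}
u(t)=Kx(t)+Lr^*(t)+v_0^*(t).
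\end{align}
This is the controller of \cite{han} in the coordinates \eqref{eqn:error}.
(The prediction model \cite[(17b)]{han} prints $v$ where the plant equation requires $Bv$.)

\begin{thm}\label{thm:MPC}
Let Assumptions \ref{asm:AB} to \ref{asm:rank} hold, let $N\ge n$, and let $\mathbb{QP}$ be feasible at $t=0$. Under \eqref{eqn:controller}:

(i) for any sequence $w(t)$, $\mathbb{QP}$ is feasible and \eqref{eqn:constraint} holds at every $t\ge0$;

(ii) if $w(t)\in\mathcal{R}_\infty$ for $t\ge1$ and $\sum_t\|w(t+1)-Sw(t)\|<\infty$, then $y(t)-Q_ew(t)\to\bm0$.
\end{thm}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Consensus Protocol}
\subsection{The Three Communication Scenarios}
All three protocols of \cite{han} have the form
\begin{subequations}\label{eqn:protocol}
\begin{align}
w_i(t+1)&=S\,\mathcal{P}^{W_i}_{\mathcal{R}^i_\infty}\big(w_i^{ex}(t)\big),\\
w_i^{ex}(t)&=\sum\nolimits_ja_{ij}(t)S^{\hat\tau_i^j(t)}w_j\big(t-\tau_i^j(t)\big),
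\end{align}
\end{subequations}
with $W_i\succ0$. The values $w_j(t)$ for $t\le0$ are arbitrary.
If delays are absent or known, then $\hat\tau_i^j=\tau_i^j$.
If they are unknown, the agents also transmit unsynchronized counters $\phi_i(t)=\phi_i(0)+t$ and use
\begin{subequations}\label{eqn:estimate}
\begin{align}
\hat\tau_i^j(t)&=\underline\tau_i^j+\Delta_i^j(t)-\min\nolimits_{0\le s\le t}\Delta_i^j(s),\\
\Delta_i^j(t)&=\phi_i(t)-\phi_j\big(t-\tau_i^j(t)\big).
\end{align}
\end{subequations}
Only this case needs the following assumption of \cite{han}.

\begin{assum}\label{asm:lower}
Each $\tau_i^j$ has a known lower bound $\underline\tau_i^j$, which it attains at some time in $\mathbb{N}_0^{\bar t}$.
\end{assum}

Since $\Delta_i^j-\tau_i^j$ is constant, \eqref{eqn:estimate} is exact for $t\ge\bar t$.
Thus, in every scenario there is $t_0\ge1$ such that
\begin{align}\label{eqn:exact}
\hat\tau_i^j(t)=\tau_i^j(t),\qquad t\ge t_0 .
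\end{align}

The last assumption is the one missing from \cite{han}.

\begin{assum}\label{asm:W}
All $W_i$ are positive multiples of one matrix $W\succ0$ with $S'WS=W$.
\end{assum}

\begin{rem}
In \cite{han}, $W_i=T_i$, so Assumption~\ref{asm:W} says that the $T_i$ are proportional.
It requires no communication: every agent can compute $W=\sum_{k=1}^\rho(S^k)'S^k$, which is the weight used in the simulation of \cite{han}.
Section~\ref{sec:example} shows that the assumption cannot be dropped.
\end{rem}

\subsection{Convergence of the References}
The connectivity of the network is used only in the following scalar lemma.
The existence of a common limit is known \cite{rai}; the finite length is what Theorem~\ref{thm:MPC} requires.

\begin{lem}\label{lem:scalar}
Let Assumptions \ref{asm:graph} and \ref{asm:delay} hold.
If nonnegative sequences $f_1,\dots,f_M$ satisfy
\begin{align}\label{eqn:RAI}
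f_i(t+1)\le\sum\nolimits_ja_{ij}(t)f_j\big(t-\tau_i^j(t)\big),\qquad t\ge t_0,
\end{align}
then they have finite length and a common limit.
\end{lem}
\begin{proof}
By \eqref{eqn:RAI}, the sequence
\begin{align*}
F(t)=\max\{f_i(s):i\in\mathcal{V},~t-\tau_{\max}\le s\le t\}
\end{align*}
is nonincreasing for $t\ge t_0$.
Fix $t\ge t_0$ and $j$, put $g=F(t)-f_j(t)\ge0$, and define
\begin{align*}
\mathcal{I}(s)=\{i:f_i(s)\le F(t)-\bar a^{\,s-t}g\},\qquad s\ge t.
\end{align*}
Then $j\in\mathcal{I}(t)$.
Suppose that $(i,l)\in\mathcal{E}(s)$, that $\sigma=s-\tau_i^l(s)\ge t$, and that $l\in\mathcal{I}(\sigma)$.
All values averaged at time $s$ are at most $F(t)$, so
\begin{align*}
f_i(s+1)\le F(t)-\bar a\cdot\bar a^{\,\sigma-t}g\le F(t)-\bar a^{\,s+1-t}g,
\end{align*}
that is, $i\in\mathcal{I}(s+1)$.
Taking $l=i$ shows $\mathcal{I}(s)\subseteq\mathcal{I}(s+1)$.

Let $h=\tau_{\max}+H+1$.
If $\mathcal{I}(s)\ne\mathcal{V}$, Assumption~\ref{asm:graph} provides an edge $(i,l)$ with $i\notin\mathcal{I}(s)$ and $l\in\mathcal{I}(s)$ at some time in $\mathbb{N}_{s+\tau_{\max}}^{s+h-1}$.
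The value it carries dates from time $s$ or later, so $i\in\mathcal{I}(s+h)$.
Hence $\mathcal{I}(s)=\mathcal{V}$ for all $s\ge t+(M-1)h$.
This gives $F(t+Mh)\le F(t)-\bar a^{Mh}g$, or
\begin{align*}
0\le F(t)-f_j(t)\le\bar a^{-Mh}\big(F(t)-F(t+Mh)\big).
\end{align*}
The right-hand side telescopes when summed over $t$.
Thus $f_j$ differs from the bounded monotone sequence $F$ by an absolutely summable sequence.
It therefore has finite length and the same limit as $F$.
\end{proof}

Write $\mathcal{R}=\bigcap_i\mathcal{R}^i_\infty$.

\begin{thm}\label{thm:consensus}
Under Assumptions \ref{asm:graph} to \ref{asm:W}, protocol \eqref{eqn:protocol} ensures, in each of the three scenarios and for all $i$:
(i)~$w_i(t)\in\mathcal{R}^i_\infty$ for $t\ge1$;
(ii)~$w_i(t)-S^tz\to\bm0$ for some $z\in\mathcal{R}$ independent of $i$;
(iii)~$\sum_t\|w_i(t+1)-Sw_i(t)\|<\infty$.
\end{thm}
\begin{proof}
Property (i) follows from $S\mathcal{R}^i_\infty=\mathcal{R}^i_\infty$.
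For $c\in\mathcal{R}$, put
\begin{align*}
f_i^c(t)=\|w_i(t)-S^tc\|_W^2 .
\end{align*}
In the norm $\|\cdot\|_W$, the map $S$ is an isometry, and $\mathcal{P}^{W_i}_{\mathcal{R}^i_\infty}=\mathcal{P}^{W}_{\mathcal{R}^i_\infty}$ does not increase the distance to the point $S^tc\in\mathcal{R}^i_\infty$.
By \eqref{eqn:exact} and convexity of the squared norm, for $t\ge t_0$,
\begin{align*}
f_i^c(t+1)&\le\|w_i^{ex}(t)-S^tc\|_W^2\\
&\le\sum\nolimits_ja_{ij}(t)f_j^c\big(t-\tau_i^j(t)\big).
\end{align*}
So Lemma~\ref{lem:scalar} applies for every $c\in\mathcal{R}$, including $c=\bm0$.
With $z_i(t)=S^{-t}w_i(t)$, we have
\begin{align}\label{eqn:polar}
2c'Wz_i(t)=f_i^{\bm0}(t)-f_i^c(t)+\|c\|_W^2 .
\end{align}
Hence $c'Wz_i(t)$ has finite length and a limit independent of $i$.
By Lemma~\ref{lem:R}, $\mathcal{R}$ is a neighborhood of $\bm0$ and so contains a basis of $\mathbb{R}^p$.
Therefore the sequences $z_i$ themselves have finite length and a common limit $z$, which lies in each closed set $\mathcal{R}^i_\infty$ by (i).
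Multiplying $z_i(t)-z$ by $S^t$ gives (ii), and multiplying $z_i(t+1)-z_i(t)$ by $S^{t+1}$ gives (iii).
\end{proof}

\subsection{Overall Algorithm}
\begin{alg}[\cite{han}]\label{alg:overall}
At every time $t\ge0$, agent $i$
\begin{enumerate}
\item solves $\mathbb{QP}_i$ and applies \eqref{eqn:controller};
\item sends $w_i(t)$, together with $\phi_i(t)$ if delays are unknown;
\item computes $w_i(t+1)$ from \eqref{eqn:protocol}.
\end{enumerate}
\end{alg}

The next theorem is \cite[Theorem~5]{han} with Assumption~\ref{asm:W} added.
The conditions on the horizon and on initial feasibility are those of \cite[Theorem~1]{han}, on which that theorem rests.

\begin{thm}\label{thm:overall}
Let Assumptions \ref{asm:graph} to \ref{asm:W} hold, let $N_i\ge n_i$, and let every $\mathbb{QP}_i$ be feasible at $t=0$.
Then Algorithm~\ref{alg:overall} is well defined and, for all $i,j\in\mathcal{V}$:

(i) $w_i(t)-w_j(t)\to\bm0$, $w_i(t+1)-Sw_i(t)\to\bm0$, and $w_i(t)\in\mathcal{R}^i_\infty$ for all $t\ge1$ (hence for all $t\ge0$ if $w_i(0)$ is admissible);

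(ii) $y_i(t)-Q_ew_i(t)\to\bm0$, and \eqref{eqn:constraint} holds for all $t\ge0$;

(iii) $y_i(t)-y_j(t)\to\bm0$ and $y_i(t)-y_i(t+\rho)\to\bm0$.
\end{thm}
\begin{proof}
Theorem~\ref{thm:consensus} gives (i) and supplies the hypotheses on $w_i$ in Theorem~\ref{thm:MPC}, which gives (ii).
Consequently, $y_i(t)-Q_eS^tz\to\bm0$.
The signal $Q_eS^tz$ is $\rho$-periodic and independent of $i$, which gives (iii).
\end{proof}

\section{Counterexample for Unequal Weights}\label{sec:example}
Agent-dependent projection weights are justified in \cite{han} by the equivalence of norms.
However, a projection in one norm may increase distances in another, and consensus can then fail.

\begin{prop}\label{prop:counter}
Let $W_1,\dots,W_M\succ0$ be $p\times p$ matrices that are not all proportional.
There is a MAS with $S=I$, $T_i=W_i$, bounded constraints, and admissible initial references that meets every hypothesis of Theorem~\ref{thm:overall} except Assumption~\ref{asm:W}, and whose outputs are constant and not all equal.
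\end{prop}
\begin{proof}
Say $W_1$ and $W_2$ are not proportional.
Then some $\theta\ne\bm0$ is not an eigenvector of $W_1^{-1}W_2$, so $b_1=-W_1\theta$ and $b_2=W_2\theta$ are linearly independent.
Choose $\omega$ with $b_1'(\omega+\theta)=b_2'(\omega-\theta)=1$.
Put $\omega_1=\omega+\theta$ and $\omega_2=\omega-\theta$, and put $\omega_i=\omega$ and $b_i=\bm0$ for $i>2$.
Take a cube $\mathbb{B}$ centered at $\bm0$ that contains all $\omega_i$, and let
\begin{align*}
\Omega_i=\{w\in\mathbb{B}:b_i'w\le1\}.
\end{align*}
Then $\omega_i\in\Omega_i$, and every $w\in\Omega_i$ satisfies
\begin{align*}
(\omega-\omega_i)'W_i(w-\omega_i)=b_i'(w-\omega_i)\le0 .
\end{align*}
This means that $\mathcal{P}^{W_i}_{\Omega_i}(\omega)=\omega_i$.

Let $A_i=K_i=\bm0$, $B_i=C_i=S=Q_e=I$, $\rho=1$, $N_i=p$, and $\mathbb{Z}_i=(1-\epsilon_i)^{-1}(\Omega_i\times\Omega_i)$.
Use $a_{ij}=1/M$ and no delays.
Assumptions \ref{asm:graph} to \ref{asm:lower} hold, $\Pi_i=\Gamma_i=L_i=I$, and $\mathcal{R}^i_\infty=\Omega_i$ by Lemma~\ref{lem:R}.
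Start from $x_i(0)=w_i(0)=\omega_i$.
The average of the $\omega_i$ is $\omega$, so $w_i(t)\equiv\omega_i$.
At $x_i=\omega_i$, the pair $(r,V)=(\omega_i,\bm0)$ is feasible with zero cost, so $u_i=\omega_i$.
Thus $y_i(t)\equiv\omega_i$ and $y_1(t)-y_2(t)\equiv2\theta$.
\end{proof}

For a numerical instance, take $M=2$, $\mathbb{B}=[-4,4]^2$, and
\begin{align*}
W_1=\begin{bmatrix}2&1\\1&1\end{bmatrix},\qquad
W_2=\begin{bmatrix}1&1\\1&2\end{bmatrix}.
\end{align*}
With $\theta=(-1,1)$, agent $i$ requires the $i$th coordinate of its reference to be at most $1$.
The references $(1,3)$ and $(3,1)$ average to $(2,2)$, which the two agents project back to $(1,3)$ and $(3,1)$.

\section{Conclusion}
This note proves the output consensus theorem of \cite{han} for projection weights that agree up to scale, and shows that this condition cannot be omitted.
The two parts of the proof are joined by the summability of the reference jumps.
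It follows from a scalar averaging inequality and identity \eqref{eqn:polar}, and it makes the optimal MPC cost converge.
The same argument covers absent, known, and estimated delays, and it allows unbounded constraint sets.

\appendix[Proof of Theorem \ref{thm:MPC}]
(i) Suppose that $\mathbb{QP}$ is feasible at $t$.
Then \eqref{eqn:stage} with $k=0$ is \eqref{eqn:constraint}.
At $t+1$, consider the shifted candidate
\begin{align}\label{eqn:shift}
r=Sr^*(t),\qquad V=\big(v_1^*(t),\dots,v_{N-1}^*(t),\bm0\big).
\end{align}
If $\xi_0,\dots,\xi_N$ are the optimal errors at $t$, then by \eqref{eqn:error} the errors of \eqref{eqn:shift} are $\xi_1,\dots,\xi_N,A^{\mathrm c}\xi_N$.
Its first $N-1$ stage constraints are inherited.
Its last stage constraint and its terminal constraint follow from \eqref{eqn:terminal} at $t$, by \eqref{eqn:O} and $(1-\epsilon)\mathbb{Z}\subseteq\mathbb{Z}$.
No constraint involves $w$, so (i) follows by induction.

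(ii) Let $\nu(t)$ be the square root of the optimal cost, and put
\begin{align*}
\xi^*(t)=x(t)-\Pi r^*(t),\quad d(t)=\|w(t+1)-Sw(t)\|_T .
\end{align*}

\emph{The cost converges.}
By \eqref{eqn:weights}, the cost of \eqref{eqn:shift} with respect to the reference $Sw(t)$ equals $\nu(t)^2-\|\xi^*(t)\|_Q^2-\|v_0^*(t)\|_R^2$.
By the triangle inequality, replacing $Sw(t)$ with $w(t+1)$ raises its square root by at most $d(t)$. Hence
\begin{align}\label{eqn:descent}
\nu(t+1)-d(t)\le\sqrt{\nu(t)^2-\|\xi^*(t)\|_Q^2}\le\nu(t).
\end{align}
So $\nu(t)+\sum_{s\ge t}d(s)$ is finite and nonincreasing, and $\nu(t)$ has a limit $\nu_\infty$.
Both ends of \eqref{eqn:descent} tend to $\nu_\infty$, which forces $\xi^*(t)\to\bm0$.

\emph{The limit is zero.}
Since $(A^{\mathrm c},B)$ is controllable and $N\ge n$, there is a matrix $D$ such that $V=D\xi_0$ yields $\xi_N=\bm0$.
All $\xi_k$ and $v_k$ are then linear in $\xi_0$.
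So there are $\gamma,\eta>0$ such that $\ell(\xi_0,D\xi_0)\le\gamma\|\xi_0\|^2$, and such that $\|\xi_0\|\le\eta$ implies $(\xi_k,K\xi_k+v_k)\in\epsilon\mathbb{Z}$ for all $k<N$.
For $r\in\mathcal{R}_\infty$ with $\|x(t)-\Pi r\|\le\eta$, this choice of $V$ satisfies \eqref{eqn:stage} by Lemma~\ref{lem:R}(b) and $(1-\epsilon)\mathbb{Z}+\epsilon\mathbb{Z}=\mathbb{Z}$.
It satisfies \eqref{eqn:terminal} by Lemma~\ref{lem:R}(c), applied to $S^Nr$.
For every such $r$, therefore,
\begin{align}\label{eqn:upper}
\nu(t)^2\le\|r-w(t)\|_T^2+\gamma\|x(t)-\Pi r\|^2 .
\end{align}

Choose $\beta$ with $\|\Pi r\|\le\beta\|r\|_T$ for all $r$, and fix $\mu\in(0,1)$ so small that
\begin{align*}
\mu\beta\nu_\infty<\eta,\qquad\kappa:=(1-\mu)^2+\gamma\beta^2\mu^2<1 .
\end{align*}
By \eqref{eqn:terminal} and Lemma~\ref{lem:R}, $r^*(t)\in\mathcal{R}_\infty$.
Thus $r=(1-\mu)r^*(t)+\mu w(t)$ lies in $\mathcal{R}_\infty$ for $t\ge1$.
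Since $\|r^*(t)-w(t)\|_T\le\nu(t)$,
\begin{align*}
\|r-w(t)\|_T&\le(1-\mu)\nu(t),\\
\|x(t)-\Pi r\|&\le\|\xi^*(t)\|+\mu\beta\nu(t).
\end{align*}
The last bound is below $\eta$ for large $t$, so \eqref{eqn:upper} applies.
Letting $t\to\infty$ gives $\nu_\infty^2\le\kappa\nu_\infty^2$, and so $\nu_\infty=0$.

Finally, $\|x(t)-\Pi w(t)\|\le\|\xi^*(t)\|+\beta\nu(t)\to0$, and (ii) follows from $C\Pi=Q_e$. \hfill$\square$

\end{document}
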